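# Short proofs of weak and strong convergence theorems for pseudo-monotone variational inequalities with non-Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong, Shehu and Iyiola proved that a projection method with an Armijo-type linesearch converges weakly to a solution of a pseudo-monotone variational inequality in a real Hilbert space, and that its viscosity version converges strongly. We give short, self-contained proofs of both theorems under slightly weaker hypotheses. We assume that a solution exists, that the mapping is uniformly continuous on bounded sets, and that it is pseudo-monotone and sequentially weakly continuous on the feasible set. One fixed point on a segment replaces the usual sequence of perturbed test points. One observation on rejected steps shows that the linesearch terminates and also handles vanishing step sizes.

**Keywords** Variational inequality · Pseudo-monotone mapping · Armijo linesearch · Projection-type method · Viscosity method

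**Mathematics Subject Classification (2010)** 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. This paper concerns the *variational inequality* problem of finding $z\in C$ with

$$\langle Az,c-z\rangle\ge 0\quad\forall c\in C. \tag{1}$$

We write $S$ for its set of solutions. For background and applications, see [8].

The extragradient method of Korpelevich [9] chooses its step size from a Lipschitz constant of $A$. Linesearches remove the need for this constant [6, 7]. In finite dimensions, Solodov and Tseng [15] and Sun [16] combined a linesearch with a step towards a half-space that contains $S$.

In infinite dimensions, one must also show that weak limits of approximate solutions $y_k$ solve (1), although $\langle Ay_k,y_k\rangle$ need not pass to the weak limit. Vuong [18] did this for pseudo-monotone, sequentially weakly continuous mappings. His argument selects a subsequence, perturbs the test point by $\epsilon_kAy_k/\|Ay_k\|^2$, shows that the perturbation vanishes, and then applies the Minty-type lemma of Cottle and Yao [5]. The same argument appears in [3, proof of Theorem 2.1] and [14, Lemma 8.1].

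Thong, Shehu and Iyiola [17, Theorems 3.5 and 3.6] used it to prove weak and strong convergence of two linesearch methods. They assume that $S\ne\emptyset$, that $A$ is pseudo-monotone and uniformly continuous on $H$, and that $A$ is sequentially weakly continuous on $C$. Their analysis also needs monotonicity properties of the projection residual, a distance estimate for sublevel sets, and Maingé's lemma [10]. This suggests a question.

**Question:** Can these two theorems be proved directly from the basic properties of the metric projection?

We show that they can. The proof has three features:

- Weak limits are identified by testing at one fixed point of a segment in $C$ (Lemma 3.1). Consequently, pseudo-monotonicity is needed only on $C$.
- If step sizes tending to zero are rejected along a weakly convergent sequence, then its limit is a solution (Lemma 3.2). This one fact supplies everything we need about rejected steps.
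- Both theorems follow from the same two properties of the iteration map (Lemma 3.4). These deductions use known techniques, which we write out in full.

Section 2 collects definitions and elementary facts. Section 3 proves the theorems. Section 4 compares the proof with earlier ones and credits the borrowed ideas.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use freely that weakly convergent sequences are bounded, that bounded sequences have weakly convergent subsequences, and that closed convex sets are weakly closed.

**Definition 2.1** The mapping $A$ is

1. *pseudo-monotone on $C$* if, for $u,v\in C$, $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;
2. *sequentially weakly continuous on $C$* if $u_k\in C$ and $u_k\rightharpoonup u$ imply $Au_k\rightharpoonup Au$.

**Lemma 2.1** (see [2]) *Let $K\subset H$ be non-empty, closed and convex. The metric projection $P_K$ is non-expansive, and for all $x\in H$ and $c\in K$:*

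i) $\langle x-P_Kx,\,c-P_Kx\rangle\le0$, *and $P_Kx$ is the only point of $K$ with this property for every $c\in K$;*

ii) $\|P_Kx-c\|^2\le\|x-c\|^2-\|x-P_Kx\|^2$.

**Lemma 2.2** *If $A$ is uniformly continuous on bounded sets, then it is bounded on bounded sets.*

*Proof* On the ball $\|x\|\le R$, choose $\delta>0$ such that $\|u-v\|\le\delta$ implies $\|Au-Av\|\le1$. Dividing the segment $[0,x]$ into $\lceil R/\delta\rceil$ equal parts gives $\|Ax\|\le\|A0\|+\lceil R/\delta\rceil$. □

## 3 Main results

We work under the following conditions.

**Condition 1** $C\subset H$ is non-empty, closed and convex.

**Condition 2** $A:H\to H$ is uniformly continuous on bounded subsets of $H$. On $C$, it is pseudo-monotone and sequentially weakly continuous.

**Condition 3** $S\ne\emptyset$.

The hypotheses of [17] imply these conditions. This includes their finite-dimensional version, since in finite dimensions both continuity requirements of Condition 2 follow from continuity of $A$.

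### 3.1 Weak convergence

Fix $\gamma>0$ and $l,\mu\in(0,1)$. With a point $x\in H$ and a step $s>0$ we associate

$$y=P_C(x-sAx),\qquad d=x-y-s(Ax-Ay). \tag{2}$$

We call $s$ *accepted at $x$* if

$$s\langle Ax-Ay,\,x-y\rangle\le\mu\|x-y\|^2, \tag{3}$$

and *rejected at $x$* otherwise. In this notation, Algorithm 2 of [17] reads as follows.

---

**Algorithm 1**

**Initialization:** Choose $x_1\in H$.

**Step 1.** Let $\lambda_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_n$. Let $y_n,d_n$ be given by (2) with $x=x_n$ and $s=\lambda_n$.

**Step 2.** Put $x_{n+1}=P_{C_n}x_n$, where $C_n=\{u\in H:\langle d_n,u-y_n\rangle\le0\}$. Increase $n$ by one and return to Step 1.

---

Since $x-sAx-y=d-sAy$, Lemma 2.1 i) gives

$$s\langle Ay,\,y-c\rangle\le\langle d,\,y-c\rangle\quad\forall c\in C. \tag{4}$$

By Lemmas 2.1 and 2.2, the vectors $Ax$, $y$, $Ay$ and $d$ stay bounded when $x$ stays bounded and $0<s\le\gamma$.

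**Remark 3.1** In [17] the method stops if $x_n=y_n$ or $Ay_n=0$. Then $y_n\in S$: in the first case by (4), since $d_n=0$, and in the second case trivially. We therefore omit the stopping test.

The first lemma is the key step.

**Lemma 3.1** *Let Conditions 1–2 hold. Suppose that $y_k\in C$, $y_k\rightharpoonup z$ and*

$$\limsup_{k\to\infty}\langle Ay_k,\,y_k-c\rangle\le0\quad\forall c\in C. \tag{5}$$

*Then $z\in S$.*

*Proof* We have $z\in C$. Suppose that $\langle Az,z-c\rangle>0$ for some $c\in C$. By continuity, we can fix $t\in(0,1)$ such that the point $w=z+t(c-z)\in C$ satisfies $\langle Aw,z-c\rangle>0$. Then

$$\langle Aw,\,y_k-w\rangle\to t\langle Aw,\,z-c\rangle>0. \tag{6}$$

Pseudo-monotonicity gives $\langle Ay_k,y_k-w\rangle\ge0$ for large $k$. For these $k$,

$$\langle Ay_k,\,y_k-c\rangle\ \ge\ \langle Ay_k,\,w-c\rangle\ \to\ (1-t)\langle Az,\,z-c\rangle>0,$$

because $Ay_k\rightharpoonup Az$. This contradicts (5). □

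**Lemma 3.2** *Let Conditions 1–2 hold. Let $x_k\rightharpoonup z$ and $s_k\in(0,\gamma]$, and let $y_k,d_k$ be given by (2) with $x=x_k$ and $s=s_k$. Each of the following implies $z\in S$:*

a) $\|x_k-y_k\|/s_k\to0$;

b) $s_k\to0$, *and $s_k$ is rejected at $x_k$ for every $k$.*

*Proof* a) Here $x_k-y_k\to0$. Hence $y_k\rightharpoonup z$ and, by uniform continuity, $Ax_k-Ay_k\to0$. It follows that $d_k/s_k\to0$. Dividing (4) by $s_k$ gives (5), and Lemma 3.1 applies.

b) The failure of (3) and the Cauchy–Schwarz inequality give

$$\mu\|x_k-y_k\|<s_k\|Ax_k-Ay_k\|.$$

The right side tends to zero, so $x_k-y_k\to0$, and therefore $Ax_k-Ay_k\to0$. Dividing the same inequality by $s_k$ now gives a). □

**Lemma 3.3** *Let Conditions 1–2 hold. At every $x\in H$, one of the steps $\gamma,\gamma l,\gamma l^2,\dots$ is accepted.*

*Proof* Otherwise Lemma 3.2 b), with $x_k=x$ and $s_k=\gamma l^k$, gives $x\in S$. But then $y=x$ in (2) by Lemma 2.1 i), so every step is accepted at $x$, a contradiction. □

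For $x\in H$, let $\lambda(x)$ be the first accepted step, and let $y,d$ be given by (2) with $s=\lambda(x)$. Put

$$C(x)=\{u\in H:\langle d,u-y\rangle\le0\},\qquad Tx=P_{C(x)}x.$$

The set $C(x)$ is a closed half-space or all of $H$. Algorithm 1 is the iteration $x_{n+1}=Tx_n$.

**Lemma 3.4** *Let Conditions 1–3 hold.*

i) *For all $x\in H$ and $p\in S$, we have $p\in C(x)$ and*

$$\|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2. \tag{7}$$

ii) *If $x_k\rightharpoonup z$ and $x_k-Tx_k\to0$, then $z\in S$.*

*Proof* i) Since $\langle Ap,y-p\rangle\ge0$, pseudo-monotonicity gives $\langle Ay,y-p\rangle\ge0$. By (4), $\langle d,y-p\rangle\ge0$, that is, $p\in C(x)$. Lemma 2.1 ii) then gives (7).

ii) Let $\lambda_k=\lambda(x_k)$, with associated vectors $y_k,d_k$. Using first (3) and then $Tx_k\in C(x_k)$, we get

$$(1-\mu)\|x_k-y_k\|^2\le\langle d_k,\,x_k-y_k\rangle\le\langle d_k,\,x_k-Tx_k\rangle\to0,$$

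because $\{d_k\}$ is bounded. If $\inf_k\lambda_k>0$, Lemma 3.2 a) applies with $s_k=\lambda_k$. Otherwise, along a subsequence, $\lambda_k<\gamma$ and $\lambda_k\to0$. The preceding trial step $s_k=\lambda_k/l\le\gamma$ was rejected at $x_k$, so Lemma 3.2 b) applies. □

**Theorem 3.5** *Under Conditions 1–3, Algorithm 1 is well defined, and for every $x_1\in H$ the sequence $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* The algorithm is well defined by Lemma 3.3. By (7), for each $p\in S$ the sequence $\|x_n-p\|$ is non-increasing and hence convergent. So $\{x_n\}$ is bounded, and (7) also gives $x_n-Tx_n\to0$. By Lemma 3.4 ii), every weak sequential cluster point lies in $S$.

If $z$ and $z'$ are two such points, then

$$2\langle x_n,\,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Passing to the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. A bounded sequence with only one weak sequential cluster point converges weakly to it. □

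### 3.2 Strong convergence

Let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$. We add one condition.

**Condition 4** $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$.

Algorithm 3 of [17] is the following viscosity method in the sense of Moudafi [12].

---

**Algorithm 2**

**Initialization:** Choose $x_1\in H$.

**Step 1.** Compute $Tx_n=P_{C_n}x_n$ as in Algorithm 1.

**Step 2.** Put $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$. Increase $n$ by one and return to Step 1.

---

**Remark 3.2** In [17], $f$ is introduced as a map on $C$, but it is evaluated at iterates that may leave $C$. We therefore take it on $H$. Nothing is lost, since a contraction $f:C\to H$ extends to the contraction $f\circ P_C$ on $H$.

**Theorem 3.6** *Under Conditions 1–4, there is a unique $p\in S$ with $p=P_Sf(p)$, and for every $x_1\in H$ the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $p$.*

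*Proof*

**Claim 1** *The point $p$ exists and is unique, and $\{x_n\}$ is bounded.*

We have $S=\bigcap_{x\in H}C(x)$. One inclusion is Lemma 3.4 i). For the other, $u\in C(u)$ implies $Tu=u$, and then $u\in S$ by Lemma 3.4 ii). Thus $S$ is closed and convex, and Banach's theorem gives a unique fixed point $p$ of the contraction $P_S\circ f$.

Put $v=f(p)-p$ and $\tau_n=(1-\rho)\alpha_n$. Then

$$x_{n+1}-p=\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(Tx_n-p)\big]+\alpha_nv. \tag{8}$$

By (7), $\|x_{n+1}-p\|\le(1-\tau_n)\|x_n-p\|+\tau_n\|v\|/(1-\rho)$. By induction, $\|x_n-p\|\le\max\{\|x_1-p\|,\ \|v\|/(1-\rho)\}$.

**Claim 2** *We have*

$$\|x_{n+1}-p\|^2\le(1-\tau_n)\|x_n-p\|^2+\alpha_nb_n, \tag{9}$$

*where*

$$b_n=2\langle v,\,x_{n+1}-p\rangle-\frac{1-\alpha_n}{\alpha_n}\|x_n-Tx_n\|^2,\qquad \limsup_{n\to\infty}b_n\le0 .$$

Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to (8), with $b=\alpha_nv$. By convexity of $\|\cdot\|^2$, (7) and $\rho^2\le\rho$, the squared norm of the bracket is at most

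$$\alpha_n\rho\|x_n-p\|^2+(1-\alpha_n)\big(\|x_n-p\|^2-\|x_n-Tx_n\|^2\big).$$

This proves (9).

Suppose that $b_{n_k}\ge\varepsilon>0$ along a subsequence. We may assume that $x_{n_k}\rightharpoonup z$. The first term of $b_n$ is bounded, so $\|x_{n_k}-Tx_{n_k}\|^2=O(\alpha_{n_k})\to0$. Hence $z\in S$ by Lemma 3.4 ii), and $x_{n_k+1}-x_{n_k}\to0$ by Step 2. Since $p=P_Sf(p)$, Lemma 2.1 i) gives the contradiction

$$\varepsilon\le\lim_{k\to\infty}2\langle v,\,x_{n_k+1}-p\rangle=2\langle f(p)-p,\,z-p\rangle\le0 .$$

**Claim 3** $x_n\to p$.

Let $\varepsilon>0$. For large $n$ we have $b_n\le(1-\rho)\varepsilon$, and (9) gives

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\tau_n)\big(\|x_n-p\|^2-\varepsilon\big).$$

Since $\sum\tau_n=\infty$, the products of the factors $1-\tau_n$ tend to zero. Therefore $\limsup_n\|x_n-p\|^2\le\varepsilon$, and $\varepsilon$ was arbitrary. □

The constant map $f\equiv x_1$ gives the Halpern-type version.

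**Corollary 3.7** *Under Conditions 1–4, for every $x_1\in H$ the iteration $x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n$ converges strongly to $P_Sx_1$.*

**Remark 3.3** Suppose that $A$ is monotone on $C$, that is, $\langle Au-Av,u-v\rangle\ge0$ for $u,v\in C$. Then sequential weak continuity can be dropped from all the results above, as in [17, Remark 3.4]. It was used only in Lemma 3.1. There, monotonicity gives $\langle Ay_k,y_k-w\rangle\ge\langle Aw,y_k-w\rangle$, so (6) already contradicts (5) at the point $w\in C$.

## 4 Comparison with earlier proofs

Every earlier proof of the weak limit step that we know for this class of mappings uses the perturbation argument of [18]. Among those cited here, the version in [3] is a concise one, and it is given for Lipschitz mappings. The table shows what the present proof removes. Lemma numbers in the middle column refer to [17].

| Step | Earlier argument | Argument here |
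|---|---|---|
| Weak limits solve (1) | Tolerances $\epsilon_k$, a selected subsequence, the case $Az=0$, a lower bound on $\lVert Ay_k\rVert$, perturbed test points, and the Minty-type lemma ([3, 14, 18], Lemma 3.3) | One fixed point $w\in C$ |
| The linesearch terminates | A separate proof, with cases $x_n\in C$ and $x_n\notin C$ (Lemma 3.1) | Lemma 3.2 b) for a constant sequence |
| Vanishing step sizes | Comparison of accepted and rejected residuals (Lemma 2.4), then a second passage to the limit | Lemma 3.2 b), with no comparison |
| $x_n-y_n\to0$ | A distance estimate for sublevel sets (Lemma 2.8) | The inclusion $Tx\in C(x)$ |
| Strong convergence | Five claims, two cases, and Maingé's lemma | The single recursion (9) |

The perturbed test points of [18] may leave $C$, which is why [3] and [17] assume pseudo-monotonicity on all of $H$. Our point $w$ lies in $C$.

Several ingredients are borrowed:

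- Moving along a segment towards the test point is Minty's device [11]; see also [5]. Here it is applied to the approximating sequence, with $t$ kept fixed.
- Examining the last rejected step is standard for Armijo rules and is also done in [17]. The separation property in Lemma 3.4 i) is as in [15–17].
- Lemma 3.4 says that $T$ is a cutter with $I-T$ demiclosed at zero; see [4] for this framework and [1] for general viscosity theorems of this kind.
- The end of the proof of Theorem 3.5 is Opial's argument [13]. Claim 1 uses the usual boundedness estimate for viscosity methods, and Claim 3 is the usual proof of Xu's lemma [20].
- Keeping the residual term inside $b_n$ is a known way to avoid a case distinction. We recall it from work on the split feasibility problem, such as [19].

Our contribution consists of the proofs of Lemmas 3.1–3.3 and the resulting short route to Lemma 3.4.

## 5 Conclusions

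We have proved the weak and strong convergence theorems of [17] for the same algorithms and the same parameter ranges. The proofs use only the basic properties of the metric projection, elementary facts about weak convergence and, for the viscosity limit, Banach's fixed point theorem. They also show that pseudo-monotonicity is needed only on the feasible set, and uniform continuity only on bounded sets. The existence of a solution is still assumed, as is sequential weak continuity on the feasible set unless $A$ is monotone there.
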